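# Gaussian-Delay Interpose PUFs with Many Chains can be PAC Learned from Two Noisy Evaluations of Uniform Challenges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Published PAC bounds for XOR Arbiter PUFs and Interpose PUFs are exponential in the number $k$ of arbiter chains. We remove this dependence for a passive attacker who sees two noisy responses to each uniformly random challenge. We assume Gaussian delays, interposition at the middle stage, and Gaussian arbiter noise of known relative size $\sigma\le1$ with $k\sigma=O(1)$. For $n$ stages, we allow $k\le n^{\alpha}$ and $\sigma,\varepsilon\ge2^{-n^{\alpha}}$, where $\alpha>0$ is a small constant. Almost every such device is learned to error $\varepsilon$ in time $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$, with an exponent independent of $k$. The proof covers interposition cascades of any fixed depth. With one response per challenge, statistical query learners have complexity $n^{\Omega(k)}$ on the same Interpose PUFs.

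## 1 Introduction

A Physically Unclonable Function (PUF) lets a chip authenticate itself without storing a key. The chip answers challenges in a way that depends on its manufacturing variations. The Arbiter PUF is the standard example, but it computes a linear threshold function and is easy to model. The usual remedy is to combine many arbiter chains, in the hope that the cost of modelling grows exponentially with their number.

Noise threatens this remedy. Delvaux and Verbauwhede [8] modelled a single chain from the repeatability of its responses. Becker [3] showed experimentally that the same information separates the chains of an XOR Arbiter PUF. The Interpose PUF (iPUF) of Nguyen et al. [12] was designed to resist both this reliability attack and classical learning. It feeds the response of one XOR PUF into the challenge of another. Wisiol et al. [17] attacked its two layers separately and proposed deeper variants, and Tobisch, Aghaie and Becker [16] gave a reliability attack on it. Sayadi et al. [15] attacked XOR PUFs with chosen challenges in place of noise. The performance of these attacks is established by experiment, which leaves their asymptotic cost open.

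The proved bounds are much weaker. Ganji, Tajik and Seifert [9] PAC learn a $k$-XOR PUF in time $n^{O(k)}$. General functions of $k$ halfspaces can be learned in time $n^{O(k^2/\varepsilon^2)}$ under the uniform distribution [10], and in time $2^{\tilde O(\sqrt n)}$ under every distribution when $k$ is fixed [1].

Our starting point is the work of Chatterjee, Mukhopadhyay and Hazra [6]. For an iPUF with $k_l$ lower chains, they state a bound containing the factor $(n+2)^{k_l}$. Their argument guesses the interposed bit and treats the resulting errors as classification noise. These errors depend on the challenge: their rate is $0$ where the bit is irrelevant and $1/2$ elsewhere. We therefore do not rely on that argument.

In this work, we prove that a reliability attack learns the iPUF in time polynomial in the number of stages, the number of chains, the inverse noise level and the inverse error. The attacker sees uniform challenges, each evaluated twice. The result holds for Gaussian delays and noise, middle interposition, up to $n^\alpha$ chains, and layers whose responses are reproducible with constant advantage. Theorem 7 gives the precise statement. To our knowledge, no such guarantee from random challenges has been published even for the XOR Arbiter PUF.

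The proof turns the interposed bit against the design. This bit makes each lower chain look symmetric under negation of half of the parity features. The top layer has no such symmetry, so subtracting a reflected copy of the reliability statistics isolates it. Once the top layer is known, the next one is exposed in the same way.

Three ingredients are borrowed. Working layer by layer follows the splitting idea of [17]. Separating the chains of a layer by fourth moments comes from independent component analysis [5], which was used in cryptanalysis in [13]. The last step uses the matching loss of [2].

## 2 Background

This section fixes the device model, the analytic tools and the learning model.

### 2.1 Physically Unclonable Functions

#### 2.1.1 Arbiter PUF

A challenge $c\in\{-1,1\}^n$ has parity vector $x$, where $x_i=\prod_{j\ge i}c_j$ and $x_{n+1}=1$. If $c$ is uniform, so is $(x_1,\dots,x_n)$. The delay difference of a chain is $\langle w,x\rangle$.

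We use the standard model of independent, identically distributed Gaussian path delays. The entries of $w$ are then independent centred Gaussians of equal variance, except that the first and last have half that variance. We scale the variances to sum to $1$.

One evaluation returns $\mathrm{sign}(\langle w,x\rangle+\sigma N)$, where $N$ is a fresh standard Gaussian. Its mean is $\phi(\langle w,x\rangle/\sigma)$, where $\phi(v)=\mathrm{erf}(v/\sqrt2)$. Note that $1-|\phi(v)|\le e^{-v^2/2}$.

#### 2.1.2 XOR Arbiter PUF

A $k$-XOR PUF returns the product of the outputs of $k$ independent chains. For $\sigma\le1$, two evaluations have average correlation $e^{-\Theta(k\sigma)}$, by (4) below. Thus $k\sigma=O(1)$ says exactly that responses are reproducible with constant advantage.

#### 2.1.3 Interpose PUF

Let $n$ be even and $t=n/2$. Consider an $(n+1)$-stage chain that receives a bit $s$ between $c_t$ and $c_{t+1}$. Its delay difference is $\langle w^s,x\rangle$, where
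$$w^{\pm}=(b\pm a)/\sqrt2 .$$
Here $a$ is supported on $\{1,\dots,t+1\}$ and $b$ on $\{t+1,\dots,n+1\}$. All their entries are independent centred Gaussians of variance at most $2/n$, and the variances in each vector sum to $1$. An ordinary $n$-stage chain has the same form with $s=1$, after its middle weight is written as a sum of two independent halves.

A *cascade of depth $D$* has layers of $k_1,\dots,k_D\ge1$ independent chains, with $k=\sum_\ell k_\ell$. Put $s_0=1$. Every chain in layer $\ell$ receives $s_{\ell-1}$, and $s_\ell$ is the product of their outputs. Layer $1$ consists of ordinary chains. The response is $y=s_D$.

Depth $1$ gives the XOR PUF, depth $2$ the $(k_u,k_l)$-iPUF, and depth $3$ the Domino-iPUF of [17]. A *device* is one draw of all the delays. We write $f(c)$ for its noise-free response.

### 2.2 Fourier and Hermite moments

For a function $h$ of the challenge, let $T_m(h)$ be the order-$m$ tensor on $\mathbb R^n$ with entries $\mathbb E_x[h\,x_{i_1}\cdots x_{i_m}]$ at distinct indices and zero elsewhere. The norm $\|T\|$ of a tensor is its largest absolute value on unit vectors.

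Let $\gamma$ be the standard Gaussian measure on $\mathbb R^K$. For $g\in L^2(\gamma)$, let $g_d$ be its Hermite component of degree $d$, and let $H_m(g)$ be the constant tensor $\nabla^m g_m$. Its entries are the means of $g$ against products of Hermite polynomials, and $\|H_m(g)\|_F^2=m!\,\|g_m\|_2^2$.

We use four standard facts.

**(F1) Mehler's formula** [14]. Let $Z,Z'$ be jointly Gaussian, each with law $\gamma$. If their cross-covariance is diagonal with entries in $[-\rho,\rho]$, then
$$|\mathbb E\,g(Z)g'(Z')|\le\sum_d\rho^d\|g_d\|_2\|g'_d\|_2 .$$
If it equals $\rho I$ with $0\le\rho<1$, equality holds for $g'=g$. In that case the joint density relative to $\gamma\otimes\gamma$ is at most $(1-\rho^2)^{-K/2}\exp\big(\rho|z||z'|/(1-\rho^2)\big)$.

**(F2) Hypercontractivity** [14]. A polynomial $Y$ of degree $m$ on the cube satisfies $\|Y\|_r\le r^{m/2}\|Y\|_2$ for $r\ge2$. Suppose $|h|\le1$ and $\mathbb E_x|h|\le\beta\le1/10$. Hölder's inequality with $r=\ln(1/\beta)$ then gives $\|T_m(h)\|=O(\beta\ln^2(1/\beta))$ for $m\le4$.

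**(F3) Matrix perturbation** [7]. Adding a symmetric matrix $E$ to a symmetric matrix moves each eigenvalue by at most $\|E\|$. If a group of consecutive eigenvalues is at distance $\lambda$ from the others, its spectral projection moves by $O(\|E\|/\lambda)$.

**(F4) Stochastic gradient descent** [11]. The mean of a convex $B$-Lipschitz loss can be minimized over a ball of radius $R$, within $\xi$ and with confidence $1-\delta$, from $O((BR/\xi)^2\log(2/\delta))$ sampled gradients.

### 2.3 PAC model

The learner knows $n$, $k_1,\dots,k_D$ and $\sigma$. An *example* is a triple $(c,y,y')$, where $c$ is uniform and $y,y'$ are independent evaluations of the device on $c$.

The learner *PAC learns* the device if, with probability at least $1-\delta$, it returns a hypothesis $\hat f$ with $\Pr_c[\hat f(c)\ne f(c)]\le\varepsilon$. The target is the noise-free response, so $\varepsilon$ may be far below the noise rate. Running time counts arithmetic operations.

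## 3 PAC Learning of Interpose PUF from Repeated Evaluations

We first replace averages over challenges by Gaussian integrals, and compute the moments of the reliability. We then recover the layers approximately, from top to bottom. Finally, we refine each chain by convex optimization.

Fix $D$ and $\Lambda\ge1$. Throughout this section,
$$k\le n^\alpha,\qquad 2^{-n^\alpha}\le\sigma,\varepsilon\le1,\qquad k\sigma\le\Lambda. \tag{1}$$
The constant $\alpha>0$ is small enough in terms of $D$, and $n$ is large enough in terms of $D$ and $\Lambda$. Constants in exponents $O(\alpha)$ depend only on $D$. Other implied constants may also depend on $\Lambda$.

The symbol $\eta$ denotes a deterministic bound of the form $n^{-1/4+O(\alpha)}$, which may grow from one line to the next. It grows only $O(D)$ times. Put
$$K=2k,\qquad L=\ln\frac n{\sigma\varepsilon},\qquad \Delta=n^{-1/5},\qquad \tau=\Delta+4\sigma\sqrt L .$$
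A quantity is *negligible* if it is at most $\exp(-\Omega(n^{2\alpha}))$. Since $L\le3n^\alpha$, it stays negligible after multiplication by $e^{O(L)}$.

Let $q(v)=\Pr[|N|\ge v]$. The Gaussian hazard bound $-(\ln q)'(v)\le1+v$, together with (1), gives
$$q(\tau+\Delta)^K\ge e^{-O(L)},\qquad \Big(\frac{q(\tau-\Delta')}{q(\tau+\Delta')}\Big)^{K}\le1+n^{O(\alpha)}\Delta'\quad(0\le\Delta'\le\Delta). \tag{2}$$

### 3.1 Gaussian representation of Interpose PUF

Chain $j$ has two *forms* $Z_j^\pm=\langle w_j^\pm,x\rangle$. We collect them in a vector $Z=Wx\in\mathbb R^K$, and write $W_0$ for $W$ without its last column. For each fixed challenge, $Z$ has law $\gamma$ over the choice of the device. Let $J$ be the reflection that negates coordinates $1,\dots,t$.

**Lemma 1.** For all but a $1/n$ fraction of devices, the following are at most $n^{-1/2+O(\alpha)}$: the norm of each column of $W$, the norm $\|W_0W_0^{T}-I\|$, and each distance $|Jw_j^\pm-w_j^\mp|$.

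*Proof.* Use Gaussian tails, Bernstein's inequality and a union bound. They show that all entries of the vectors $a_j,b_j$ are at most $n^{-1/2+\alpha}$ in absolute value, and that their Gram matrix is entrywise that close to the identity. Also $Jb_j=b_j$, and $Ja_j=-a_j$ outside coordinate $t+1$. ∎

Unreliable challenges are rare when $\sigma$ is small. We therefore need an error bound proportional to the Gaussian $L^1$ norm of the function being averaged.

**Lemma 2.** Fix $m\le4$ and a function $g$ with $|g(z)|\le1+|z|^2$. For all but an $n^{-5\alpha}$ fraction of devices,
$$\big\|T_m(g(Z))-H_m(g)[W_0\,\cdot,\dots,W_0\,\cdot]\big\|\le\eta\|g\|_1+\text{negligible}.$$
Moreover, $\|H_m(g)\|_F\le n^{O(\alpha)}\|g\|_1+\text{negligible}$.

*Proof.* Let $R=n^{2\alpha}$. The part of $g$ outside the ball of radius $R$ has $L^2$ norm $e^{-\Omega(R^2)}$. By the inequalities of Bessel and Markov, it contributes negligibly to both tensors. So assume that $g$ is supported in the ball.

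Put $\rho_0=R^{-2}$. The density in (F1) is $O(1)$ on the ball, so
$$\sum_d\rho_0^d\|g_d\|_2^2=O(\|g\|_1^2).$$
This proves the last assertion.

The function $\sum_{d\le m}g_d(Wx)$ is a polynomial of degree at most $m$ in $x_1,\dots,x_n$. Its Fourier coefficient at distinct indices $i_1,\dots,i_m$ is $H_m(g)$ evaluated on the corresponding columns of $W$. By Lemma 1, the entries of $H_m(g)[W_0\,\cdot,\dots,W_0\,\cdot]$ with a repeated index have Frobenius norm at most $n^{-1/2+O(\alpha)}\|g\|_1$. It remains to bound the contribution of $g_{>m}=\sum_{d>m}g_d$.

Take two challenges $x,x'$. In the coordinates $\langle a_j,x\rangle,\langle b_j,x\rangle$, the cross-covariance of $Wx$ and $Wx'$ is diagonal. It has at most four different entries. Each has the form $\sum_i\nu_ix_ix_i'$, with $0\le\nu_i\le2/n$ and $\sum_i\nu_i=1$. Let $\rho$ be their largest absolute value. For independent uniform challenges, Hoeffding's inequality gives
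$$\Pr[\rho>u+2/n]\le8e^{-nu^2/4}. \tag{3}$$

Let $C(x,x')$ be the mean of $g_{>m}(Wx)g_{>m}(Wx')$ over devices. If $\rho\le\rho_0$, then (F1) gives $|C|=O\big((\rho/\rho_0)^{m+1}\|g\|_1^2\big)$. The event $\rho>\rho_0$ has negligible probability, and $|C|\le n^{O(\alpha)}$ always. Write $x_S=\prod_{i\in S}x_i$. By Cauchy–Schwarz and (3),
$$\begin{aligned}\mathbb E_W\sum_{|S|=m}\big(\mathbb E_x\,g_{>m}(Wx)\,x_S\big)^2&=\mathbb E_{x,x'}\Big[C(x,x')\sum_{|S|=m}x_Sx'_S\Big]\\&\le n^{m/2}\big(\mathbb E\,C^2\big)^{1/2}\\&\le n^{-1/2+O(\alpha)}\|g\|_1^2+\text{negligible}.\end{aligned}$$
Markov's inequality completes the proof. ∎

### 3.2 Dependence of reliability on one layer

Let $P_\ell^\pm$ be the product of $\phi(Z_j^\pm/\sigma)$ over the chains of layer $\ell$. The mean $F_\ell$ of $s_\ell$ on a given challenge satisfies
$$F_0=1,\qquad F_\ell=\frac{1+F_{\ell-1}}2P_\ell^++\frac{1-F_{\ell-1}}2P_\ell^- .$$
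Thus $F_D$ is the multilinear extension of the noise-free response, evaluated at the numbers $\phi(Z_j^\pm/\sigma)$. It is $1$-Lipschitz in each of them. The learner has access to the reliability $F_D^2$, because
$$\mathbb E[1-yy'\mid c]=1-F_D^2 .$$

Let $\mu_m=\mathbb E[\phi(N/\sigma)^2\mathrm{He}_m(N)]$, where $\mathrm{He}_m$ is the monic Hermite polynomial, and put $\mu=\mu_0$. We claim that
$$\mu\ge\tfrac13,\qquad 1-\mu=\Theta(\sigma),\qquad \mu_2=\Theta(\sigma),\qquad -\mu_4=\Theta(\sigma). \tag{4}$$
The first bound follows from $\mu=\frac2\pi\arcsin\frac1{1+\sigma^2}$. For the others, combine the identities
$$1-\phi(z/\sigma)^2=\frac4\pi\int_0^1\frac{e^{-z^2(1+v^2)/2\sigma^2}}{1+v^2}\,dv,\qquad \mathbb E\big[e^{-uN^2/2}\mathrm{He}_{2i}(N)\big]=\frac{(2i-1)!!}{\sqrt{1+u}}\Big(\frac{-u}{1+u}\Big)^i,$$
where $u=(1+v^2)/\sigma^2$ lies in $[\sigma^{-2},2\sigma^{-2}]$.

Let $\mathcal I$ be the rotation-invariant tensor with entries $\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$.

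**Lemma 3.** Fix a layer $\ell$ and a sign $e$. Let $G$ be $F_D^2$ with $F_{\ell-1}$ replaced by $e$. Then $G$ depends only on the forms $Z_j^e$ of layer $\ell$ and on the later layers, and the following hold.

(a) $\mathbb E_\gamma(1-G)=O(k\sigma)$.

(b) $H_2(G)$ has no nonzero entry between different chains. Its block for any chain in a later layer is unchanged by exchanging $Z_j^+$ and $Z_j^-$.

(c) On the forms $Z_j^e$ of layer $\ell$, with coordinate vectors $\mathbf u_j$,
$$H_2(G)=\lambda I,\qquad H_4(G)=\lambda'\mathcal I-\kappa\sum_j\mathbf u_j^{\otimes4}.$$
The numbers $\lambda,\lambda',\kappa$ are known to the learner, and $\lambda,\kappa=\Omega(\sigma)$.

*Proof.* Under $\gamma$, the products $P_i^+$ and $P_i^-$ are independent, with mean $0$ and second moment $\mu^{k_i}$. Hence
$$\mathbb E_\gamma[F_i^2\mid\text{earlier layers}]=\tfrac12\mu^{k_i}(1+F_{i-1}^2). \tag{5}$$
So $1-\mathbb E_\gamma F_i^2$ grows by at most $k_i(1-\mu)$ at layer $i$. This gives (a).

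Negating both forms of one chain negates the mean output of its layer. Exchanging $Z^+$ and $Z^-$ throughout the next layer, if there is one, compensates for this. The combined operation preserves $G$ and $\gamma$. Given two chains, apply it to the one in the later layer, or to either if they share a layer. This negates the entries between them, so these entries vanish. Applying it to a chain in layer $i-1\ge\ell$ gives the exchange symmetry in layer $i$. This proves (b).

By (5), averaging $G$ over the later layers gives a constant plus $\beta(P_\ell^e)^2$, where $\beta=\prod_{i>\ell}(\mu^{k_i}/2)$. The function $(P_\ell^e)^2$ is a product of even functions of one variable. Therefore (c) holds with
$$\lambda=\beta\mu^{k_\ell-1}\mu_2,\qquad \lambda'=\beta\mu^{k_\ell-2}\mu_2^2,\qquad \kappa=3\lambda'-\beta\mu^{k_\ell-1}\mu_4 .$$
The lower bounds follow from (4) and $\mu^k=e^{-O(\Lambda)}$. ∎

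### 3.3 Estimation of the delays from disagreements

The learner builds a *model*, a noise-free cascade with vectors $v_j^\pm$ and layer outputs $\hat s_\ell$. Reliability does not reveal the sign of a chain, so we allow for unknown signs.

Call the first $\ell$ layers of the model *accurate* if, after permuting chains within layers, there are signs $\omega_j$ such that
$$|v_j^s-\omega_jw_j^{s\,e_{i-1}}|\le\eta\qquad(s=\pm1,\ j\text{ in layer }i\le\ell).$$
Here $e_0=1$, and $e_i$ is the product of the $\omega_j$ in layer $i$.

By Hoeffding's inequality, each form in an accurate layer is within $\Delta'=n^{2\alpha}\eta\le\Delta$ of the corresponding signed true form, outside a negligible set of challenges. We call this set *exceptional*. Outside it, if all model forms in the first $i$ layers exceed $\Delta'$ in absolute value, then $\hat s_i$ equals $e_i$ times the noise-free value of $s_i$. This follows by induction on $i$.

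**Lemma 4.** For all but an $O(n^{-5\alpha})$ fraction of devices, an accurate model of all $D$ layers can be computed with probability $1-\delta/3$ in time $e^{O(L)}\log(2/\delta)$. The computation uses only the challenges and the products $yy'$.

*Proof.* Suppose the first $\ell-1$ layers are accurate, and put $e=e_{\ell-1}$. We recover layer $\ell$. Conditions on the device below are imposed for both values of $e$. We drop the last coordinate of each vector, which costs $\eta$ by Lemma 1.

*Selecting challenges.* Select a challenge if every model form in the earlier layers has absolute value at least $\tau$, and $\hat s_{\ell-1}=1$. For $\ell=1$, select all challenges. Put
$$h=\mathbf 1[\text{selected}]\,(1-F_D^2).$$

Let $\Omega(v)$ be the event that every true form in the earlier layers has absolute value at least $v$, and that the noise-free value of $s_{\ell-1}$ is $e$. Put $p=\gamma(\Omega(\tau))$. This number does not depend on $e$, so the learner knows it. By (2), $p\ge e^{-O(L)}$. With $G$ as in Lemma 3, put
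$$g=\mathbf 1_{\Omega(\tau)}(1-G).$$
The two factors depend on disjoint sets of forms, so $\|g\|_1=O(pk\sigma)$.

Outside the exceptional set, the selected challenges include $\Omega(\tau+\Delta')$ and lie in $\Omega(\tau-\Delta')$. On the latter event, each earlier value $\phi(Z_j^\pm/\sigma)$ is within $e^{-8L}$ of its sign. Therefore, outside the exceptional set,
$$|h-g|\le2Ke^{-8L}\,\mathbf 1_{\Omega(\tau-\Delta')}+\big(\mathbf 1_{\Omega(\tau-\Delta')}-\mathbf 1_{\Omega(\tau+\Delta')}\big)(1-G).$$

The right side is a fixed function of $Z$ that does not involve the estimates. By (2) and Lemma 3(a), its mean over devices and challenges is at most $p\sigma\eta$. By Markov's inequality, $\mathbb E_x|h-g|\le p\sigma\eta$ for all but an $n^{-5\alpha}$ fraction of devices. Now (F2) and Lemma 2 give, for $m=2,4$,
$$\big\|T_m(h)-H_m(g)[W_0\,\cdot,\dots,W_0\,\cdot]\big\|\le p\sigma\eta,\qquad \|H_m(g)\|_F\le p\sigma n^{O(\alpha)}. \tag{6}$$

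The learner estimates every entry of $T_2(h)$ and $T_4(h)$ within $p\sigma n^{-3}$, by averaging $\mathbf 1[\text{selected}](1-yy')x_S$. By Hoeffding's inequality, this takes $e^{O(L)}\log(2/\delta)$ examples. The estimates $\hat T_2,\hat T_4$ also satisfy the first bound in (6).

*Isolating the layer.* Let $\Pi$ project onto the orthogonal complement of all the earlier vectors $v_j^\pm$. Compute
$$M=\Pi\,(J\hat T_2J-\hat T_2)\,\Pi .$$
Expand $\hat T_2$ by (6), and use Lemma 1. Up to an error $p\sigma\eta$, the projection $\Pi$ removes every term containing an earlier vector and preserves the other terms. On the remaining forms, $H_m(g)=-pH_m(G)$.

The reflection $J$ exchanges $w_j^+$ and $w_j^-$ up to $\eta$. By Lemma 3(b), the later layers therefore cancel in $M$. By Lemma 3(c),
$$\Big\|M-p\lambda\sum_{j\text{ in layer }\ell}\big(w_j^e(w_j^e)^T-w_j^{-e}(w_j^{-e})^T\big)\Big\|\le p\sigma\eta .$$

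These $2k_\ell$ vectors are orthonormal up to $\eta$, and $\lambda=\Omega(\sigma)$. Let $V$ be the span of the top $k_\ell$ eigenvectors of $M$. By (F3), each $w_j^e$ is within $\eta$ of $V$. Orthonormalizing their projections gives an orthonormal basis $(o_j)$ of $V$ with $|o_j-w_j^e|\le\eta$.

*Separating the chains.* By (6) and Lemmas 1 and 3(c), the restriction of $\hat T_4$ to $V$ is within $p\sigma\eta$ of $p\big(\kappa\sum_jo_j^{\otimes4}-\lambda'\mathcal I\big)$. Since $\kappa=\Omega(\sigma)$ and $\dim V\le n^\alpha$, the computable tensor
$$S=\big(\hat T_4|_V/p+\lambda'\mathcal I\big)/\kappa$$
satisfies $\|S-\sum_jo_j^{\otimes4}\|_F\le\eta$.

Draw a matrix $\Gamma$ on $V$ with independent standard Gaussian entries, and contract two indices of $S$ with it. The resulting symmetric matrix is within $\eta\|\Gamma\|_F$ of
$$\sum_j\langle o_j,\Gamma o_j\rangle\,o_jo_j^T .$$
The coefficients are independent standard Gaussians. With probability at least $1/2$, they are $1/(2k_\ell^2)$ apart and $\|\Gamma\|_F\le2k_\ell$.

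Accept a draw if $\|\Gamma\|_F\le2k_\ell$ and the computed eigenvalues are $1/(3k_\ell^2)$ apart. Among $O(\log(2/\delta))$ draws, one is accepted with the required confidence. By (F3), its unit eigenvectors are within $\eta$ of the vectors $\pm o_j$.

Take these eigenvectors as the $v_j^+$, and put $v_j^-=Jv_j^+$. By Lemma 1, the first $\ell$ layers are now accurate. ∎

The only unknown sign that affects the response is $e_D$. Consider the challenges on which all model forms have absolute value at least $\tau$. By (2) and Lemma 2 with $m=0$, they have probability at least $e^{-O(L)}$. Among them, $y=e_D\hat s_D$ with probability at least $0.9$. A majority vote thus finds $e_D$ with confidence $1-\delta/3$. Negating one chain of the last layer if necessary, we assume from now on that $e_D=1$.

### 3.4 Refinement of the delays

Index the $K$ forms by $i$. A form is *pivotal* on a challenge if flipping its sign changes the noise-free response. This depends only on the signs of the other forms.

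The forms $Z_j^-$ of layer $1$ are never used and need no refinement. Any other form is pivotal exactly when the incoming bit selects it and the two noise-free products differ in every later layer. Under $\gamma$, this has probability at least $2^{-D}$. Define
$$B_i=\{\,|Z_i|\le\sigma,\quad |Z_l|\ge\tau+\Delta\text{ for all }l\ne i,\quad i\text{ is pivotal}\,\}.$$
Then $\gamma(B_i)=\Omega\big(\sigma\,q(\tau+\Delta)^{K-1}\big)$.

**Lemma 5.** For all but an $O(n^{-2\alpha})$ fraction of devices, every used form $i$ and every $u\in\mathbb R^{n+1}$ satisfy
$$\mathbb E_x\big[\mathbf 1_{B_i}\langle u,x\rangle^2\big]\ge n^{-O(\alpha)}\sigma^2\gamma(B_i)\,|u|^2 .$$

*Proof.* Let $\zeta$ be the vector $(1,Z)$ with $Z_i$ replaced by $Z_i/\sigma$. Condition $\gamma$ on $B_i$ and on the signs of the other forms. The nonconstant coordinates of $\zeta$ are then independent, with densities $O(1+\tau)$. Their variances are therefore at least $n^{-O(\alpha)}$. Their second moments are at most $n^{O(\alpha)}$. It follows that
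$$\mathbb E_\gamma[\zeta\zeta^T\mid B_i]\succeq n^{-O(\alpha)}I .$$

Split the first $n$ coordinates of $u$ between the row space and the kernel of $W_0$. This gives
$$\langle u,x\rangle=\langle\xi,\zeta\rangle+\langle u_\perp,x\rangle,$$
where $u_\perp\in\mathbb R^n$ and $W_0u_\perp=0$. By Lemma 1, $|u|=O\big((|\xi|+|u_\perp|)/\sigma\big)$.

Apply Lemma 2 to the entries of $\mathbf 1_{B_i}\zeta\zeta^T$ with $m=0$, to those of $\mathbf 1_{B_i}\zeta$ with $m=1$, and to $\mathbf 1_{B_i}$ with $m=2$. The Hermite terms vanish on $u_\perp$. Hence
$$\begin{aligned}\mathbb E_x[\mathbf 1_{B_i}\langle\xi,\zeta\rangle^2]&\ge n^{-O(\alpha)}\gamma(B_i)|\xi|^2,\\ \big|\mathbb E_x[\mathbf 1_{B_i}\langle\xi,\zeta\rangle\langle u_\perp,x\rangle]\big|&\le\eta\,\gamma(B_i)|\xi||u_\perp|,\\ \mathbb E_x[\mathbf 1_{B_i}\langle u_\perp,x\rangle^2]&\ge(1-\eta)\gamma(B_i)|u_\perp|^2 .\end{aligned}$$
In the last line, the diagonal terms contribute $|u_\perp|^2\,\mathbb E_x\mathbf 1_{B_i}$.

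For small $\alpha$, the square terms dominate the cross term, and the claim follows. Over all forms, we applied Lemma 2 only $O(K^3)=O(n^{3\alpha})$ times. ∎

**Lemma 6.** For all but an $O(n^{-2\alpha})$ fraction of devices, the following holds. Given an accurate model with $e_D=1$, each of its used vectors can be brought within $\varepsilon/n^2$ of the corresponding signed true vector. This succeeds with probability $1-\delta/3$ in time $e^{O(L)}\log(2/\delta)$.

*Proof.* Fix a used model vector. Let $w$ be the signed true vector that it approximates, and let $i$ be the index of that form. Let $E$ be the set of challenges on which this form is pivotal in the model and all other model forms have absolute value at least $\tau$.

Outside the exceptional set,
$$B_i\subseteq E\subseteq\{|Z_l|\ge\tau-\Delta\text{ for all }l\ne i\}.$$
Lemma 2 with $m=0$, together with (2), gives
$$e^{-O(L)}\le\Pr_x[E]=O(\gamma(B_i)/\sigma). \tag{7}$$

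Let $\chi(x)$ be the output of the model when the sign of this form is set to $+1$. On $E$, outside the exceptional set, every other arbiter mean is within $e^{-8L}$ of its sign. So the conditional mean of $\chi y$ is within $Ke^{-8L}$ of $\phi(\langle\theta^*,x\rangle)$, where $\theta^*=w/\sigma$. Averaged over all of $E$, the absolute discrepancy is at most $e^{-7L}$.

Let $\Psi'=\phi$, and consider the convex loss
$$\mathcal L(\theta)=\mathbb E\big[\Psi(\langle\theta,x\rangle)-\chi y\,\langle\theta,x\rangle\ \big|\ E\big].$$
Take $\theta=\theta^*+u$ with $|u|=r=\varepsilon/n^2$. The first-order term of $\mathcal L(\theta)-\mathcal L(\theta^*)$ is at least $-e^{-7L}r\sqrt{n+1}$.

The Taylor remainder is nonnegative on every challenge. On $B_i$ it is $\Omega(\langle u,x\rangle^2)$, because both arguments of $\Psi$ lie in $[-2,2]$. By Lemma 5 and (7), its mean over $E$ is at least $n^{-O(\alpha)}\sigma^3r^2$. Therefore
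$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge\sigma^3r^2/n .$$
By convexity, the same bound holds whenever $|u|\ge r$.

The ball of radius $3/\sigma$ contains $\theta^*$, and the sampled losses are $2\sqrt{n+1}$-Lipschitz. Use (F4) to minimize $\mathcal L$ on this ball within $\sigma^3r^2/(2n)$. The result $\hat\theta$ satisfies $|\sigma\hat\theta-w|\le r$. By (7), examples in $E$ are obtained by rejection at cost $e^{O(L)}$. Do this for each used form, always selecting with the unrefined model. ∎

### 3.5 Sample complexity

**Theorem 7.** For every depth $D$ there is $\alpha>0$ with the following property. Fix $\Lambda\ge1$, let $n$ be even and sufficiently large, and consider the Gaussian cascade of Section 2.1.3 with
$$k\le n^\alpha,\qquad 2^{-n^\alpha}\le\sigma,\varepsilon\le1,\qquad k\sigma\le\Lambda .$$
All but an $n^{-\alpha}$ fraction of devices are PAC learned from uniform challenges, each evaluated twice. The number of examples and the running time are at most
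$$\Big(\frac n{\sigma\varepsilon}\Big)^{C}\log\frac2\delta ,$$
where $C$ depends only on $D$ and $\Lambda$.

For the same devices, and with the same cost and confidence, a learner that is told only whether the two responses agree finds a hypothesis within error $n^{-1/6}$ of $f$ or of $-f$.

*Proof.* Apply Lemma 4, determine $e_D$, and apply Lemma 6. Each used form of the refined model is then within $\varepsilon/n$ of its signed true form on every challenge. So the model can err only where some $|Z_i|\le\varepsilon/n$.

This set has average measure at most $K\varepsilon/n$ over devices. Its measure is therefore at most $\varepsilon$ for all but a $K/n$ fraction of them. The total cost is $e^{O(L)}\log(2/\delta)$.

For the last assertion, use the model of Lemma 4. It equals $e_Df$ unless the challenge is exceptional or some $|Z_i|\le\Delta$. By Markov's inequality, these challenges have measure at most $n^{-1/6}$ for all but an $O(n^{\alpha-1/30})$ fraction of devices.

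The excluded devices total $O(n^{-2\alpha})\le n^{-\alpha}$. ∎

For comparison, we record what happens with one evaluation per challenge. A *statistical query* of tolerance $\xi$ returns $\mathbb E\,h(c,y)$ within $\xi$, for a chosen function $|h|\le1$. The proof below is the standard correlation argument of [4].

**Proposition 8.** Consider the Gaussian $(k_u,k_l)$-iPUF with $k\le n^\alpha$. Put $k^*=\max(k_u,k_l)$ and $\beta=(C_0k^*/n)^{k^*/2}$, for a suitable absolute constant $C_0$. Suppose a learner makes $Q$ statistical queries of tolerance $\xi$, with $Q\beta/\xi^2=o(1)$. Then, for some valid oracle, its error is at least $1/4-o(1)$ with probability $1-o(1)$ over the device and its own coins.

*Proof.* Choose a layer with $k^*$ chains, and fix the other layer and the learner's coins. Let $\bar F$ and $\bar f$ be the averages of $F_2$ and $f$ over the chosen layer.

The difference $F_2-\bar F$ is bounded by $1$ and is odd in each chain of that layer. So it has no Hermite component of degree below $k^*$ in that layer's forms. By (F1) and (3), every fixed $h_1(c)$ with $|h_1|\le1$ satisfies
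$$\mathbb E\big(\mathbb E_x\,h_1\,(F_2-\bar F)\big)^2\le\mathbb E\rho^{k^*}\le\beta .$$
The same bound holds for $f-\bar f$.

Write each query as $h_0(c)+y\,h_1(c)$, and answer as if the mean response were $\bar F$. All the answers are valid with probability at least $1-Q\beta/\xi^2$. The hypothesis produced from these answers does not depend on the chosen layer. With probability $1-o(1)$, its correlation with $f$ is thus at most $\mathbb E_x|\bar f|+o(1)$.

If the chosen layer is the lower one, then $\bar f=0$. Otherwise $|\bar f|$ is the indicator that the two noise-free lower products agree. By Lemma 2, its mean is $1/2+o(1)$ for almost every device. In either case the error is at least $1/4-o(1)$. ∎

### 3.6 Algorithm for learning Interpose PUF

Algorithm 1 collects the steps of the proof. Only the last two steps use the values of the responses.

**Algorithm 1: Learning a cascade from repeated evaluations**

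*Input:* $n,k_1,\dots,k_D,\sigma,\varepsilon,\delta$ and examples $(c,y,y')$.
*Output:* a noise-free model of the device.

1. For $\ell=1,\dots,D$:
   - Select the challenges on which all earlier model forms have absolute value at least $\tau$ and $\hat s_{\ell-1}=1$.
   - Estimate the tensors $\hat T_2,\hat T_4$ of $\mathbf 1[\text{selected}](1-yy')$.
   - Let $V$ be the span of the top $k_\ell$ eigenvectors of $\Pi(J\hat T_2J-\hat T_2)\Pi$.
   - Diagonalize a random contraction of $(\hat T_4|_V/p+\lambda'\mathcal I)/\kappa$, redrawing until the acceptance test of Lemma 4 is passed.
   - Take the eigenvectors as the $v_j^+$, and set $v_j^-=Jv_j^+$.
2. Fix the global sign by a majority vote.
3. For each used form, minimize the convex loss of Lemma 6. Return the model with the refined vectors.

## 4 Conclusion

Two noisy evaluations of uniform challenges suffice to PAC learn almost every Gaussian-delay Interpose PUF in the range (1). The exponent of the running time does not depend on the number of chains. The same holds for XOR Arbiter PUFs and for cascades of any fixed depth. Within this range, adding chains, adding a bounded number of layers, or reducing the noise by a polynomial factor cannot make the attack superpolynomial. Hiding the responses does not help either, if their agreement is revealed.

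The result is asymptotic. We have not optimized $\alpha$ or $C$, and we make no claim about the cost at practical sizes such as $n=64$. Polynomial-time learning of the iPUF for arbitrary delays and arbitrary challenge distributions is not settled here.

## References

[1] J. Alman, S. Patel, R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

[2] P. Auer, M. Herbster, M. K. Warmuth. Exponentially many local minima for single neurons. NIPS 1995.

[3] G. T. Becker. The gap between promise and reality: On the insecurity of XOR Arbiter PUFs. CHES 2015.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[5] J.-F. Cardoso, A. Souloumiac. Blind beamforming for non-Gaussian signals. IEE Proceedings F 140(6), 1993.

[6] D. Chatterjee, D. Mukhopadhyay, A. Hazra. Interpose PUF can be PAC learned. Cryptology ePrint Archive, Paper 2020/471.

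[7] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation III. SIAM Journal on Numerical Analysis 7(1), 1970.

[8] J. Delvaux, I. Verbauwhede. Side channel modeling attacks on 65nm arbiter PUFs exploiting CMOS device noise. HOST 2013.

[9] F. Ganji, S. Tajik, J.-P. Seifert. Why attackers win: On the learnability of XOR Arbiter PUFs. TRUST 2015.

[10] A. R. Klivans, R. O'Donnell, R. A. Servedio. Learning intersections and thresholds of halfspaces. Journal of Computer and System Sciences 68(4), 2004.

[11] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM Journal on Optimization 19(4), 2009.

[12] P. H. Nguyen, D. P. Sahoo, C. Jin, K. Mahmood, U. Rührmair, M. van Dijk. The Interpose PUF: Secure PUF design against state-of-the-art machine learning attacks. TCHES 2019(4).

[13] P. Q. Nguyen, O. Regev. Learning a parallelepiped: Cryptanalysis of GGH and NTRU signatures. EUROCRYPT 2006.

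[14] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

[15] N. Sayadi, P. H. Nguyen, M. van Dijk, C. Jin. Breaking XOR Arbiter PUFs with chosen challenge attack. arXiv:2312.01256.

[16] J. Tobisch, A. Aghaie, G. T. Becker. Combining optimization objectives: New modeling attacks on strong PUFs. TCHES 2021(2).

[17] N. Wisiol, C. Mühl, N. Pirnay, P. H. Nguyen, M. Margraf, J.-P. Seifert, M. van Dijk, U. Rührmair. Splitting the Interpose PUF: A novel modeling attack strategy. TCHES 2020(3).
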